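# Elementary Proofs of Two Monotonicity Theorems Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A real function $f$ on an open interval induces a vector-valued function $f^{\mathcal L_\theta}$ through the spectral factorization of the circular cone $\mathcal L_\theta\subset\mathbb R^n$. Zhou and Chen gave a sufficient condition for a differentiable $f$ to be circular cone monotone. They also characterized the monotonicity, strict monotonicity and strong monotonicity of $f^{\mathcal L_\theta}$ for locally Lipschitz $f$. We give short, self-contained proofs of both theorems, without the S-lemma, eigenvalue estimates or nonsmooth analysis. The same computations show that, for differentiable $f$ and $n\ge3$, the condition in the first theorem is necessary, and that the second theorem holds without any regularity of $f$.

**Keywords** Circular cone · Circular cone monotonicity · Monotone mapping · Löwner operator

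**Mathematics Subject Classification (2020)** 26A48 · 26B35 · 47H05

## 1 Introduction

Let $n\ge2$ and $\theta\in(0,90^\circ)$, and write $s:=\sin\theta$, $c:=\cos\theta$. The circular cone with axis $e:=(1,0,\dots,0)$ and half-aperture $\theta$ is

$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.$$

The choice $\theta=45^\circ$ gives the second-order cone (SOC). Put $\bar x_2:=x_2/\|x_2\|$ if $x_2\ne0$, and fix any unit vector as $\bar x_2$ otherwise. Substitution verifies the spectral factorization [11]

$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\tag{1}$$

whose spectral values and spectral vectors are

$$\begin{aligned}\lambda_1(x)&:=x_1-\|x_2\|\cot\theta, &\qquad u_x^{(1)}&:=(s^2,\,-sc\,\bar x_2),\\ \lambda_2(x)&:=x_1+\|x_2\|\tan\theta, & u_x^{(2)}&:=(c^2,\ sc\,\bar x_2).\end{aligned}\tag{2}$$

The two spectral vectors are orthogonal, have lengths $s$ and $c$, and add up to $e$.

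Let $J$ be an open interval, and let $S:=\{x\mid\lambda_1(x),\lambda_2(x)\in J\}$. This set is open and convex, because $\lambda_1\le\lambda_2$ are continuous, $\lambda_1$ is concave and $\lambda_2$ is convex. Each $f:J\to\mathbb R$ induces

$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)},\qquad x\in S.\tag{3}$$

In particular, $f^{\mathcal L_\theta}(te)=f(t)e$ for $t\in J$.

One may ask when (3) preserves the order defined by the cone, and when it is a monotone mapping. For symmetric matrices, the first question goes back to Löwner [8], and for the SOC it was answered in [3, 9]. The second was answered for symmetric cones and locally Lipschitz $f$ by Kong, Tunçel and Xiu [7]. For general $\theta$, the two questions are the subject of the two main theorems of Zhou and Chen [13, Theorems 2.3 and 3.3].

Their proof of the first theorem uses the S-lemma to turn cone invariance of the Jacobian into a matrix inequality with an unknown multiplier. It then verifies that inequality by a block computation and an eigenvalue estimate. Their proof of the second theorem uses a formula for the B-subdifferential of $f^{\mathcal L_\theta}$, the nonsmooth mean value theorem and, for strict monotonicity, four separate cases. We know of no other proofs for general $\theta$.

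In this paper we reduce the first theorem to the scalar inequality (10) and the second to the identity (11). Only elementary algebra and calculus are needed, and no result from the references is assumed. The first argument can be reversed. For differentiable $f$, this supplies the necessary and sufficient condition asked for in [13, Section 4].

Several of the ideas are borrowed.

- Testing order preservation on the derivative is classical, and is also the first step in [3, 13].
- Lemma 2.2 is the Jacobian formula of [2, 12] written in an eigenbasis, in the manner of the Daleckii–Krein formula. The same diagonalization appears as a sum of squares in the proof of [13, Theorem 3.1], but is not applied there to the cone order.
- Lemma 2.1 is an instance of the usual rotated form of a second-order cone constraint [1]. For $\theta=45^\circ$, our invariance argument becomes the rank-two case of the Schur product theorem for Euclidean Jordan algebras; see [4, Theorem 2.1] and the sources given there.
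- Section 3 adapts the rearrangement idea of Hill [5] for symmetric matrices, recently revisited by Voss et al. [10]. Formula (12) takes the place of the trace inequality of von Neumann and Fan; see [6] for that inequality in a general setting.

Our contribution is to carry out these arguments for an arbitrary angle. The main observation is that, in spectral coordinates, a circular cone differs from the SOC only by a shear and a scaling.

We close the introduction with notation and definitions. The relation $x\succeq_{\mathcal L_\theta}y$ stands for $x-y\in\mathcal L_\theta$. For differentiable $f$, we set $f[t_1,t_2]:=(f(t_2)-f(t_1))/(t_2-t_1)$ if $t_1\neq t_2$, and $f[t,t]:=f'(t)$. We call

(a) $f$ *circular cone monotone*, or *$\mathcal L_\theta$-monotone*, if $f^{\mathcal L_\theta}(x)\succeq_{\mathcal L_\theta}f^{\mathcal L_\theta}(y)$ whenever $x,y\in S$ and $x\succeq_{\mathcal L_\theta}y$;

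(b) $f^{\mathcal L_\theta}$ *monotone* if $\langle f^{\mathcal L_\theta}(x)-f^{\mathcal L_\theta}(y),x-y\rangle\ge0$ for all $x,y\in S$;

(c) $f^{\mathcal L_\theta}$ *strictly monotone* if this inner product is positive whenever $x\ne y$;

(d) $f^{\mathcal L_\theta}$ *strongly monotone* with modulus $\mu>0$ if this inner product is always at least $\mu\|x-y\|^2$.

## 2 Circular Cone Monotonicity of a Differentiable $f$

In this section we write the cone and the derivative of $f^{\mathcal L_\theta}$ in the same coordinates. Fix $x\in S$. Every $h\in\mathbb R^n$ has a unique orthogonal decomposition

$$h=p\,u_x^{(1)}+q\,u_x^{(2)}+w,\qquad p,q\in\mathbb R,\quad w\perp u_x^{(1)},u_x^{(2)}.\tag{4}$$

Set $\kappa:=\tfrac12(\tan^2\theta-1)$, which has the same sign as $\tan\theta-\cot\theta$.

**Lemma 2.1** *The vector $h$ in (4) lies in $\mathcal L_\theta$ if and only if*

$$p\ge0,\qquad q+\kappa p\ge0,\qquad \|w\|^2\le2s^2\,p\,(q+\kappa p).\tag{5}$$

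*Proof* The spectral vectors span the same plane as $e$ and $(0,\bar x_2)$, so $w$ is orthogonal to both of these. With $m:=sc(q-p)$, we therefore have $h_1=s^2p+c^2q$ and $\|h_2\|^2=m^2+\|w\|^2$. Thus $h\in\mathcal L_\theta$ exactly when the two numbers

$$h_1\tan\theta-m=p\tan\theta,\qquad h_1\tan\theta+m=2sc\,(q+\kappa p)$$

are nonnegative and have product at least $\|w\|^2$. This is (5). □

**Lemma 2.2** *Let $f:J\to\mathbb R$ be differentiable, let $x\in S$, and put*

$$a:=f'(\lambda_1(x)),\qquad b:=f'(\lambda_2(x)),\qquad\tau:=f[\lambda_1(x),\lambda_2(x)].\tag{6}$$

*For $h$ as in (4), the derivative $D_xh:=\frac{d}{dt}f^{\mathcal L_\theta}(x+th)\big|_{t=0}$ exists, and*

$$D_xh=ap\,u_x^{(1)}+bq\,u_x^{(2)}+\tau w.\tag{7}$$

*Proof* Suppose first that $x_2\ne0$. The spectral values $\lambda_i$ and vectors $u^{(i)}$ of $x+th$ are then smooth near $t=0$, and we denote their derivatives at $0$ by dots. The two vectors have constant sum and constant lengths. Hence $\dot u^{(2)}=-\dot u^{(1)}$ is orthogonal to both of them. Differentiating (1) and (3) gives

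$$\begin{aligned}h&=\dot\lambda_1u^{(1)}+\dot\lambda_2u^{(2)}+(\lambda_2-\lambda_1)\dot u^{(2)},\\ D_xh&=a\dot\lambda_1u^{(1)}+b\dot\lambda_2u^{(2)}+(f(\lambda_2)-f(\lambda_1))\dot u^{(2)}.\end{aligned}$$

The first line is the decomposition (4), so the second line is (7).

If $x_2=0$, then $x+k$ has spectral values $x_1+\lambda_i(k)$ and spectral vectors $u_k^{(i)}$. Expanding $f$ at $x_1$ in (3) and applying (1) to $k$, we get

$$f^{\mathcal L_\theta}(x+k)=f(x_1)e+f'(x_1)k+o(\|k\|)\qquad(k\to0).$$

So $D_xh=f'(x_1)h$. This is again (7), because here $a=b=\tau=f'(x_1)$. □

We can now prove [13, Theorem 2.3].

**Theorem 2.1** *Let $f:J\to\mathbb R$ be differentiable. Assume that, whenever $t_1\le t_2$ lie in $J$,*

$$(\tan\theta-\cot\theta)\big(f'(t_1)-f'(t_2)\big)\ge0\tag{8}$$

*and*

$$\begin{bmatrix}f'(t_1)&f[t_1,t_2]\\ f[t_1,t_2]&f'(t_2)\end{bmatrix}\ \text{is positive semidefinite}.\tag{9}$$

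*Then $f$ is $\mathcal L_\theta$-monotone.*

*Proof* Let $x\in S$ and $h\in\mathcal L_\theta$. In the notation (6), the hypotheses say that $\kappa(a-b)\ge0$, that $a,b\ge0$, and that $\tau^2\le ab$. By (5), we have $ap\ge0$ and

$$bq+\kappa ap=b(q+\kappa p)+\kappa(a-b)p\ \ge\ b(q+\kappa p)\ \ge\ 0.\tag{10}$$

It follows that

$$\|\tau w\|^2\le ab\cdot2s^2p\,(q+\kappa p)\le2s^2(ap)(bq+\kappa ap).$$

Thus $(ap,bq,\tau w)$ also satisfies (5), and $D_xh\in\mathcal L_\theta$ by (7).

Now let $y,z\in S$ with $h:=z-y\in\mathcal L_\theta$. The cone $\mathcal L_\theta$ is the intersection of the half-spaces $\langle\zeta,\cdot\rangle\ge0$, where $\zeta=(\tan\theta,v)$ and $\|v\|=1$. For each such $\zeta$, the function $t\mapsto\langle\zeta,f^{\mathcal L_\theta}(y+th)\rangle$ has derivative $\langle\zeta,D_{y+th}h\rangle\ge0$ on $[0,1]$. By the mean value theorem, $\langle\zeta,f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\rangle\ge0$. Hence $f^{\mathcal L_\theta}(z)\succeq_{\mathcal L_\theta}f^{\mathcal L_\theta}(y)$. □

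*Remark 2.1* For $t_1=t_2$, condition (9) says only that $f'(t_1)\ge0$, as it does under the convention $0/0=0$ of [13]. Condition (8) is used only to control the term $\kappa(a-b)p$ in (10), which comes from the shear $q\mapsto q+\kappa p$. This explains why concavity of $f$ appears for $\theta>45^\circ$, convexity for $\theta<45^\circ$, and neither for the SOC.

Testing the derivative on boundary points of the cone gives the converse. Part (b) below is [13, Theorem 2.4].

**Theorem 2.2** *Let $f:J\to\mathbb R$ be differentiable.*

(a) *For $n\ge3$, $f$ is $\mathcal L_\theta$-monotone if and only if (8) and (9) hold for all $t_1\le t_2$ in $J$.*

(b) *For $n=2$, $f$ is $\mathcal L_\theta$-monotone if and only if $f'\ge0$ on $J$ and (8) holds for all $t_1\le t_2$ in $J$.*

*Proof* Sufficiency in (a) is Theorem 2.1. If $n=2$, then $w=0$ in (4), so the proof of that theorem does not need $\tau^2\le ab$. This gives sufficiency in (b).

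Conversely, let $f$ be $\mathcal L_\theta$-monotone and let $t_1\le t_2$ lie in $J$. For a unit vector $v$, the point $x:=(s^2t_1+c^2t_2,\ sc(t_2-t_1)v)$ has spectral values $t_1,t_2$. If $h\in\mathcal L_\theta$, then $(f^{\mathcal L_\theta}(x+th)-f^{\mathcal L_\theta}(x))/t\in\mathcal L_\theta$ for small $t>0$. Since the cone is closed, $D_xh\in\mathcal L_\theta$. So $(ap,bq,\tau w)$ satisfies (5) whenever $(p,q,w)$ does.

The choice $(p,q,w)=(1,-\kappa,0)$ gives $a\ge0$ and $\kappa(a-b)\ge0$. As $t_1\le t_2$ were arbitrary, $f'\ge0$ on $J$ and (8) holds. If $n\ge3$, then for every $r>0$ we may also choose $p=1$, $q=r-\kappa$ and $\|w\|^2=2s^2r$. This gives

$$\tau^2r\le a\big(br+\kappa(a-b)\big).$$

Dividing by $r$ and letting $r\to\infty$, we obtain $\tau^2\le ab$, and hence (9). □

## 3 Monotonicity of $f^{\mathcal L_\theta}$ for an Arbitrary $f$

This section is independent of Section 2. It needs no derivatives, because the inner product in the definition of monotonicity can be computed exactly.

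**Lemma 3.1** *Let $f:J\to\mathbb R$ be any function and let $x,y\in S$. Put $\alpha_i:=\lambda_i(x)$, $\beta_i:=\lambda_i(y)$ and $\delta:=s^2c^2(1-\langle\bar x_2,\bar y_2\rangle)\ge0$. Then*

$$\begin{aligned}\langle f^{\mathcal L_\theta}(x)-f^{\mathcal L_\theta}(y),\,x-y\rangle={}&s^2\big(f(\alpha_1)-f(\beta_1)\big)(\alpha_1-\beta_1)+c^2\big(f(\alpha_2)-f(\beta_2)\big)(\alpha_2-\beta_2)\\&+\delta\big(f(\alpha_2)-f(\alpha_1)\big)(\beta_2-\beta_1)+\delta\big(f(\beta_2)-f(\beta_1)\big)(\alpha_2-\alpha_1).\end{aligned}\tag{11}$$

*Proof* By (2), for all real $p,q,p',q'$,

$$\begin{aligned}\big\langle pu_x^{(1)}+qu_x^{(2)},\ p'u_y^{(1)}+q'u_y^{(2)}\big\rangle&=(s^2p+c^2q)(s^2p'+c^2q')+(s^2c^2-\delta)(q-p)(q'-p')\\&=s^2pp'+c^2qq'-\delta(q-p)(q'-p').\end{aligned}\tag{12}$$

The left side of (11) equals

$$\langle f^{\mathcal L_\theta}(x),x\rangle+\langle f^{\mathcal L_\theta}(y),y\rangle-\langle f^{\mathcal L_\theta}(x),y\rangle-\langle x,f^{\mathcal L_\theta}(y)\rangle.$$

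Apply (12) to each of these products. In the first two, both factors use the same spectral vectors, so the $\delta$-term is absent. Collecting terms gives (11). □

The next result is [13, Theorem 3.3] with the Lipschitz assumption removed.

**Theorem 3.1** *For any function $f:J\to\mathbb R$, the mapping $f^{\mathcal L_\theta}$ is*

(a) *monotone on $S$ if and only if $f$ is nondecreasing;*

(b) *strictly monotone on $S$ if and only if $f$ is strictly increasing;*

(c) *strongly monotone on $S$ with modulus $\mu>0$ if and only if $f$ is strongly increasing with modulus $\mu$, that is, $t\mapsto f(t)-\mu t$ is nondecreasing.*

*Proof* For $x=te$ and $y=t'e$, the left side of (11) is $(f(t)-f(t'))(t-t')$. This gives necessity in (a) and (b).

If $f$ is nondecreasing, all four terms on the right of (11) are nonnegative, since $\alpha_1\le\alpha_2$ and $\beta_1\le\beta_2$. This proves (a).

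If $f$ is strictly increasing, each of the four terms is positive exactly when the corresponding term for the identity function is positive. For the identity function, the terms add up to $\|x-y\|^2$. So at least one of them is positive when $x\ne y$, which proves (b).

Finally, $g(t):=f(t)-\mu t$ satisfies $g^{\mathcal L_\theta}(x)=f^{\mathcal L_\theta}(x)-\mu x$ by (1). Thus (c) is (a) applied to $g$. □

The relation between the two notions of monotonicity [13, Theorem 3.4] follows at once.

**Corollary 3.1** *For every $\mathcal L_\theta$-monotone $f:J\to\mathbb R$, the mapping $f^{\mathcal L_\theta}$ is monotone on $S$.*

*Proof* If $t\ge t'$ in $J$, then $te\succeq_{\mathcal L_\theta}t'e$, so $(f(t)-f(t'))e\in\mathcal L_\theta$. Thus $f$ is nondecreasing, and Theorem 3.1(a) applies. □

## 4 Conclusions

Both main theorems of [13] become sign checks in spectral coordinates, and these coordinates show why the angle matters in one theorem and not in the other. In (11), the angle enters only through the weights $s^2$, $c^2$ and $\delta$, which are never negative. In (10), it enters through $\kappa$, which changes sign at $45^\circ$.

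For differentiable $f$, Theorem 2.2 characterizes $\mathcal L_\theta$-monotonicity for every angle and every $n\ge2$. The nonsmooth version of this criterion, also proposed in [13], is not treated here.
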